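# HALVING WALKS IN CONVEX BODIES: EXPANSION, AND THE EXCEPTION OF PRISMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovász and Simonovits proposed a walk on the lattice points of a convex body that moves halfway to the boundary in a random coordinate direction. They conjectured that it mixes faster than the walk with unit steps. After a correction of the rounding rule, we determine the order of its conductance for every fixed body as the mesh $1/L$ tends to 0, disregarding sets of measure $O(1/L)$. The order is $1/\log L$ for a prism along a coordinate axis, and constant for every other body; unit steps give $1/L$. For a smooth body no sets need be disregarded, so the graphs are expanders and the mixing time is $\Theta(\log L)$. In the ball and the standard simplex of $\mathbb R^n$, the continuous version of the walk has conductance of the optimal order $1/n$.

## 0. Introduction and preliminaries

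The volume algorithm of Lovász and Simonovits (1990) samples a convex body $K$ by a nearest-neighbour walk on a fine lattice. For fixed $K$ and mesh $1/L$, they show that this walk has conductance $\Omega(1/L)$, apart from sets of measure $O(1/L)$. A cut by a coordinate hyperplane shows that this is the true order. In their last remark they suggest a non-reversible chain with the same number of moves: pick a coordinate direction and go half of the way to the boundary. They conjecture that it mixes faster.

We prove this conjecture for fine meshes, and find the exact order of the gain in conductance. Call $K$ a *prism* if it is the product of a segment on one coordinate axis and a convex body in the other coordinates. In a prism the conductance of the halving chain has order $1/\log L$. In every other convex body it is bounded below independently of $L$ (Theorem 4.1). Both statements disregard sets of measure $O(1/L)$, and use a rounding rule that makes the uniform distribution stationary. Outside prisms, it follows that the number of steps needed from a warm start does not grow with $L$. This consequence also holds for the original rounding rule.

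If $K$ is smooth, all sets expand. For example, take the lattice points of a large disc, and join each to the four points, suitably rounded, that lie halfway to the circle in the coordinate directions. These graphs are expanders of degree at most 8.

The constants here depend on $K$ and come from a compactness argument. We also give a bound for all bodies that is polynomial in the dimension and the sandwiching ratio, at the price of a logarithm (Theorem 4.2). For the continuous walk in bodies of bounded curvature ratio we obtain a polynomial bound with no logarithm (Theorem 5.1).

We know of no earlier analysis of this chain. Its closest relative is coordinate hit-and-run, which jumps to a uniform point of the chord. Polynomial bounds for that walk are due to Laddha and Vempala (2021) and Narayanan and Srivastava (2022), with improvements by Kook and Vempala (2026) and Fernandez (2026). Comparing the two walks one chord at a time must lose a logarithm. Indeed, on a single chord the halving chain is a generalized de Bruijn graph (Imase and Itoh 1981), and de Bruijn graphs are not expanders (see Leighton 1992). The expansion comes from the interaction of different directions.

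Our proof follows the directions in which an almost invariant set oscillates, and shows that no distribution of directions is preserved by all the moves. For linear maps of a torus, this idea underlies the expanders of Margulis (1973) and Gabber and Galil (1981); see also Burger (1991). DeWitt and Dolgopyat (2025) use the action on covectors to obtain essential spectral gaps for random smooth diffeomorphisms. Our maps have only the regularity of convex functions, and the boundary needs a separate argument.

**Preliminaries.** Throughout, $n\ge2$, and $\pi$ is the uniform distribution on $K$. An *$i$-chord* is the intersection of $K$ with a line parallel to $e_i$. We write it as $l_i(y)\le x_i\le r_i(y)$, where $y$ stands for the other coordinates. The function $l_i$ is convex and $r_i$ is concave. Put
$$w_i=r_i-l_i,\qquad u_i=(x_i-l_i)/w_i .$$
The maps $H_i^-$ and $H_i^+$ keep $y$ and replace $u_i$ by $u_i/2$ and $(u_i+1)/2$, respectively.

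**Definition** (Continuous halving walk). The walk stays put with probability $1/2$, and otherwise applies one of the $2n$ maps $H_i^\pm$, chosen uniformly. It preserves $\pi$. The *flow* out of a measurable set $A\subseteq K$ is
$$F(A)=\frac1{4n}\sum_{i,\pm}\operatorname{vol}\big(A\setminus (H_i^\pm)^{-1}A\big).$$
The *conductance* $\Phi(K)$ is the infimum of $F(A)/\operatorname{vol}(A)$ over $0<\operatorname{vol}(A)\le\operatorname{vol}(K)/2$.

Since $\sum_\pm\operatorname{vol}((H_i^\pm)^{-1}A)=2\operatorname{vol}(A)$, we have $F(A)=F(K\setminus A)$ and
$$\sum_\pm\operatorname{vol}\big(A\,\triangle\,(H_i^\pm)^{-1}A\big)\le 8nF(A).\tag{1}$$

**Definition** (Halving chain). Let $V=K\cap L^{-1}\mathbb Z^n$ and $N=|V|$. The points of $V$ on an $i$-chord form a *run*. Number them $0,\dots,\ell-1$, and put
$$h_i^-(v)=\lfloor v/2\rfloor,\qquad h_i^+(v)=\lfloor (v+\ell)/2\rfloor.\tag{2}$$
The chain and its flow are defined as above, with these maps and with counting measure. The *$\mu$-conductance* $\Phi_\mu$ is the largest number such that $F(A)\ge\Phi_\mu(|A|-\mu N)$ whenever $|A|\le N/2$.

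Under the two maps together, each point of a run has exactly two preimages. So the uniform distribution is stationary, and (1) holds for the chain too.

The rule printed by Lovász and Simonovits sends $v$ to $\lceil v/2\rceil$ or $\lfloor(v+\ell-1)/2\rfloor$. It does not quite preserve the uniform distribution: a corner of a large box, once left, is never entered again. On the points $1,\dots,\ell-2$, however, it is exactly rule (2) for this shorter run. We therefore also define the *trimmed chain*, in which the two end points of each run are removed from it and are fixed by $h_i^\pm$. The trimmed chain preserves the uniform distribution, and agrees with the original rule except at ends of runs.

We use three known results. The first is Theorem 1.2 of Lovász and Simonovits (1990), specialized to a warm start. It does not need reversibility, and its proof uses irreducibility only to have a positive stationary distribution.

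**Theorem 0.1.** *Suppose a lazy chain on $N$ states preserves the uniform distribution, and $\Phi_\mu\ge\phi$, where $0<\phi\le1/2$. If all starting probabilities are at most $M/N$, then after $t$ steps the total variation distance from uniform is at most $M\mu+M(1-\phi^2/2)^t$.*

Let $\Gamma=\Gamma(K)\le1$ be the spectral gap of coordinate hit-and-run. This is the largest number such that, for all $f\in L^2(\pi)$,
$$\frac1n\sum_i \mathbb E\operatorname{Var}(f\mid x_k,\ k\ne i)\ \ge\ \Gamma\operatorname{Var}f .$$
The next bound is that of Kook and Vempala (2026), with the Poincaré constant estimated by the inequality of Payne and Weinberger (1960).

**Theorem 0.2.** *If $K$ contains a ball of radius $r$ and lies in a ball of radius $R$, then $\Gamma(K)\ge c\,r^2/(n^3R^2)$, where $c>0$ is absolute.*

Let $\mathbb P$ be the space of lines through the origin of $\mathbb R^n$. For a real continuous function $b$ on $\mathbb P$, let $b(D)$ be the operator on $L^2(\mathbb R^n)$ that multiplies the Fourier transform by $b(\xi)$. The following is due to Tartar (1990) and Gérard (1991).

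**Theorem 0.3.** *Let $f_m\to0$ weakly in $L^2(\mathbb R^n)$. Then there are a subsequence and a finite nonnegative measure $\nu$ on $\mathbb R^n\times\mathbb P$ such that*
$$\langle b(D)(\varphi f_m),\varphi f_m\rangle\to\int\varphi(x)^2b(\xi)\,d\nu$$
*for every such $b$ and every real continuous $\varphi$ of compact support.*

## 1. The conductance of a convex body

Our main theorem concerns the continuous walk. Convergence of bodies is in the Hausdorff metric.

**Theorem 1.1.** *A convex body $K$ satisfies $\Phi(K)>0$ if and only if it is not a prism. More generally, let convex bodies $K_m$ converge to a convex body $K$. Then $\Phi(K_m)\to0$ if $K$ is a prism, and $\liminf\Phi(K_m)>0$ otherwise.*

**Proof for prisms.** Let $K$ be a prism along $e_i$. A move in direction $i$ puts a new binary digit in front of $u_i$, and the other moves leave $u_i$ unchanged.

Take $s\ge2$ and $k=2^{s-2}$. Let $A$ be the set where the word $0^{s-1}1$ begins at one of the first $k$ digits of $u_i$. Occurrences at two different places are either incompatible or independent. Hence $7/32\le\pi(A)\le1/4$. A point can leave $A$ only if the word begins at place $k$, which has probability $1/(4k)$. Thus
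$$F(A)/\operatorname{vol}(A)=O(1/k).\tag{3}$$
The set $A$ is cut out by finitely many slabs. By bounded convergence, the sets cut out of $K_m$ by the same slabs satisfy (3) for large $m$. Now let $s\to\infty$. ∎

The other half of the proof continues through Section 3. Suppose that $K_m\to K$, and that $A_m\subseteq K_m$ satisfy
$$0<\operatorname{vol}(A_m)\le\operatorname{vol}(K_m)/2,\qquad F(A_m)=o(\operatorname{vol}(A_m)).\tag{4}$$
We must show that $K$ is a prism. We first show that the sets $A_m$, however small, are spread evenly over the body.

**Lemma 1.2.** *Let $g$ be measurable, with mean $0$ and total variation at most $B$ on every $i$-chord. Then for every measurable $A$ and every $k\ge1$,*
$$\Big|\int_Ag\Big|\le B\big(2^{-k}\operatorname{vol}(A)+4nkF(A)\big).$$

**Proof.** Note that $|g|\le B$. Put $P_ig=\frac12(g\circ H_i^-+g\circ H_i^+)$. Since $\int_Ag=\int_KP_i(1_Ag)$, inequality (1) gives
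$$\Big|\int_Ag-\int_AP_ig\Big|\le4nF(A)\sup|g| .\tag{5}$$
Apply this $k$ times. Now divide the chord through $x$ into $2^k$ equal parts. The value $P_i^kg(x)$ is an average of $g$ over one point from each part, so $|P_i^kg|\le2^{-k}B$. ∎

Fix an interior point $o$ of $K$, and define the *depth*
$$d(x)=1-\min\{t\ge0:\ x-o\in t(K-o)\}.$$
This function is concave and Lipschitz, and vanishes on $\partial K$.

**Lemma 1.3.** *Under (4), the uniform distributions on $A_m$ converge weakly to $\pi$.*

**Proof.** Let $\sigma$ be a subsequential limit. It is a probability measure on $K$. Apply Lemma 1.2 to $g=\partial_i\psi$, where $\psi$ is smooth and compactly supported in the interior of $K$. Letting $m\to\infty$ and then $k\to\infty$, we get $\int\partial_i\psi\,d\sigma=0$. So $\sigma=\theta\pi$ on the interior, for some $0\le\theta\le1$.

It remains to exclude mass on the boundary. Let $s(x)$ be the supergradient of $d$ at $x$ of least norm, and put
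$$g_i=d+(x_i-o_i)s_i .$$
On each $i$-chord, $g_i$ is almost everywhere the derivative of $(x_i-o_i)d$, so it has mean 0. Its variation is bounded, because $s_i$ is bounded and monotone on the chord. By homogeneity, $\langle s(x),x-o\rangle=d(x)-1$ everywhere. Therefore
$$\sum_ig_i=(n+1)d-1 .\tag{6}$$
In particular $\int d\,d\pi=1/(n+1)$.

Make the same construction in $K_m$. The bounds on the variation are uniform for large $m$, and the depths converge uniformly on bounded sets. Lemma 1.2 and (6) now give $\int d\,d\sigma=1/(n+1)$. Since $d$ vanishes on $\partial K$, this forces $\theta=1$. ∎

## 2. Directions of oscillation

Pass to a subsequence on which $a_m=\operatorname{vol}(A_m)/\operatorname{vol}(K_m)$ tends to some $a\le1/2$. Put
$$f_m=\frac{1_{A_m}-a_m1_{K_m}}{\sqrt{\operatorname{vol}(A_m)}} .$$
These functions have norm at most 1. By Lemma 1.3, they tend weakly to 0, and the measures $f_m^2\,dx$ tend to $(1-a)\pi$. Let $\nu$ be given by Theorem 0.3. Its $x$-marginal is $(1-a)\pi$, so $\nu\ne0$.

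For each halving map $H$ of $K$, define
$$\widehat H(x,\xi)=\big(H(x),\,DH(x)^{-T}\xi\big).$$
This makes sense $\nu$-almost everywhere.

**Lemma 2.1.** *For every $i$, the measure $\nu$ is the average of its images under $\widehat H_i^-$ and $\widehat H_i^+$.*

For smooth maps this follows from the usual change of variables for the measures of Theorem 0.3. To handle arbitrary convex bodies we use the following estimate, which is of the type of Calderón's commutator inequality. Logarithms of the frequency were used in mixing problems by Léger (2018).

**Lemma 2.2.** *Fix a continuous function $b$ on $\mathbb P$. Let $\Psi(x)=x+s(y)e_i$, where $s$ is $\eta$-Lipschitz, and let $Ug=g\circ\Psi$. Then $\|U^*b(D)U-b(D)\|\to0$ as $\eta\to0$, uniformly in $s$.*

**Proof.** The operator $U$ is unitary. So the functions $b$ with the stated property form a closed algebra containing the constants. By the Stone–Weierstrass theorem, it suffices to treat
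$$b(\xi)=\log\big(M(\xi)/|\xi|^2\big),$$
where $M$ is a positive definite quadratic form.

Let $Q$ be the Fourier multiplier with symbol $M$. Its quadratic form is $\int M(\nabla g)$, on the Sobolev space $H^1$. This space is preserved by $U$. For small $\eta$, the chain rule gives the inequalities of forms
$$e^{-C\eta}Q\le U^*QU\le e^{C\eta}Q,$$
where $C$ depends only on $M$. For $t>1$ let
$$G_t(z)=-\int_{1/t}^t\frac{d\tau}{z+\tau}\qquad(z\ge0).$$
This bounded function preserves the order of nonnegative operators, because taking resolvents reverses it. Also $0\le zG_t'(z)\le1$. It follows that
$$\|U^*G_t(Q)U-G_t(Q)\|\le C\eta .$$
A bound of the same kind holds for the form $|\xi|^2$. As $t\to\infty$, the functions $G_t(M(\xi))-G_t(|\xi|^2)$ converge boundedly and pointwise to $b$. The corresponding operators converge strongly, and the bound passes to the limit. ∎

**Proof of Lemma 2.1.** Let $H=H_i^-$; the other map is treated in the same way. Let $H_m$ be the corresponding map of $K_m$. By (1) and (4),
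$$\|f_m\circ H_m-f_m\|_{L^2(K_m)}\to0.\tag{7}$$
Let $\nu'$ be the image under $\widehat H^{-1}$ of the restriction of $2\nu$ to $H(K)\times\mathbb P$. Its $x$-marginal is also $(1-a)\pi$. It suffices to prove that $\nu'=\nu$.

Fix $b$, and an interior point $x_0$ at which $l_i$ is differentiable. Let $T$ be the affine tangent map of $H$ at $x_0$, and put $b_0(\xi)=b(DH(x_0)^T\xi)$.

The lower end functions of the $i$-chords of $K_m$ are convex and converge to $l_i$ near $x_0$. For large $m$, their subgradients near $x_0$ are therefore close to the gradient of $l_i$ at $x_0$ (Rockafellar 1970, Theorem 24.5). So for each $\eta>0$ there is a ball $B$ about $x_0$ on which, for large $m$,
$$H_m=\Psi_m\circ T,\qquad\Psi_m(x)=x+s_m(y)e_i,$$
with $s_m$ $\eta$-Lipschitz. Extend $s_m$ to $\mathbb R^{n-1}$ with the same Lipschitz constant.

Let $\varphi$ be continuous and supported in $B$, and put $g_m=f_m\cdot\big(\varphi\circ(\Psi_mT)^{-1}\big)$. By (7),
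$$g_m\circ\Psi_m\circ T-\varphi f_m\to0\quad\text{in }L^2.$$
Also, $\varphi\circ(\Psi_mT)^{-1}\to\varphi\circ H^{-1}$ uniformly. Since $T$ has determinant $1/2$, every $g\in L^2$ satisfies
$$\langle b(D)(g\circ T),g\circ T\rangle=2\langle b_0(D)g,g\rangle .$$
Apply this to $g=g_m\circ\Psi_m$, remove $\Psi_m$ by Lemma 2.2, and let $m\to\infty$. We obtain
$$\Big|\int\varphi^2b\,d\nu-2\int(\varphi\circ H^{-1})^2\,b_0\,d\nu\Big|\le\varepsilon\int\varphi^2d\pi,$$
where $\varepsilon\to0$ with $\eta$. On $B$, the derivative $DH$ is within $\eta$ of $DH(x_0)$. Hence we may replace the second term on the left by $\int\varphi^2b\,d\nu'$, with a larger $\varepsilon$ that still tends to 0.

Thus, for every $\varepsilon>0$, almost every $x_0$ has a neighbourhood on which the $x$-marginals of $b\nu$ and $b\nu'$ have $\pi$-densities differing by at most $\varepsilon$. These marginals are therefore equal. Since $b$ was arbitrary, $\nu=\nu'$. ∎

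## 3. Invariant directions

Let $S(\xi)=\{j:\xi_j\ne0\}$. At almost every point of $K$ we have
$$w_i\nabla u_i=e_i-(1-u_i)\nabla l_i-u_i\nabla r_i .\tag{8}$$

**Lemma 3.1.** *There is a nonempty set $S\subseteq\{1,\dots,n\}$ such that, at almost every $x\in K$, the vectors $\nabla u_i(x)$, $i\in S$, are parallel and have support $S$.*

**Proof.** Fix $i$, and write $\xi=\alpha\nabla u_i+\beta$ with $\beta\perp e_i$. In these coordinates the two lifted maps are
$$(u_i,\ y,\ \alpha:\beta)\mapsto\big((u_i+\epsilon)/2,\ y,\ 2\alpha:\beta\big),\qquad\epsilon=0,1.$$
Consider the part of $\nu$ where both $\alpha$ and $\beta$ are nonzero. By Lemma 2.1, its image under $\log(|\alpha|/|\beta|)$ is a finite measure on $\mathbb R$ that is invariant under translation by $\log2$. Such a measure is zero. Hence, $\nu$-almost everywhere,
$$\xi_i=0\quad\text{or}\quad\xi\parallel\nabla u_i(x).\tag{9}$$
In both cases the maps fix $(y,\alpha:\beta)$. Iterating Lemma 2.1 shows that, under $\nu$ normalized, $u_i$ is uniform and independent of $(y,\alpha:\beta)$.

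If $\alpha=0$, then $\xi$ does not depend on $u_i$. If $\beta=0$, then by (8) it is proportional to a vector whose coordinates are affine in $u_i$. So $S(\xi)$ is determined by $(y,\alpha:\beta)$, except for finitely many values of $u_i$.

Restrict $\nu$ to the set where $S(\xi)=S$. We have shown that the density of its $x$-marginal does not depend on $x_i$ within $K$. This holds for every $i$, so the density is constant. Choose $S$ for which the constant is positive. Then almost every $x$ carries a direction $\xi$ with support $S$ that satisfies (9) for all $i$. ∎

We next show that $S$ cannot have two elements. This is a question about the plane. For a planar body with coordinates $(x,y)$, put
$$p=(1-u_2)\,l_2'(x)+u_2\,r_2'(x),\qquad q=(1-u_1)\,l_1'(y)+u_1\,r_1'(y).$$
By (8), the gradients of $u_1$ and $u_2$ are parallel exactly when $pq=1$. This does happen in unbounded regions, such as a slanted strip.

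**Lemma 3.2.** *No planar convex body satisfies $pq=1$ almost everywhere.*

**Proof.** Suppose one does. Define $p$ and $q$ at all interior points by using right derivatives. These are right-continuous, so approaching a point from its upper right shows that $pq=1$ throughout the interior.

The function $p$ is affine in $y$, with slope $\alpha(x)=w_2'/w_2$. The function $q$ is affine in $x$, with slope $\beta(y)=w_1'/w_1$. Since $p=1/q$, the function $p$ is smooth in $x$ for each $y$. Being affine in $y$, it is smooth in both variables. Hence $q$, $\alpha$, $\beta$, $w_1$ and $w_2$ are smooth too.

From $p=1/q$ we get $p_x=-p^2\beta$. Differentiating in $y$ gives
$$\alpha'+2p\alpha\beta+p^2\beta'=0 .$$
Substituting $\alpha'=w_2''/w_2-\alpha^2$ and $\beta'=w_1''/w_1-\beta^2$, we find
$$\frac{w_2''}{w_2}+p^2\,\frac{w_1''}{w_1}=(\alpha-p\beta)^2 .$$
Chord lengths are concave, so both terms on the left are at most 0. Thus $w_2$ is affine. It is the sum of the concave functions $r_2$ and $-l_2$, so these are affine as well. In particular $p$ is bounded.

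An affine function that is positive on an open interval is positive at one of its ends. So the body has a vertical side. As we approach an inner point of this side along a horizontal chord, $q$ tends to 0. This contradicts $pq=1$. ∎

**End of the proof of Theorem 1.1.** Take $S$ from Lemma 3.1. If it contained two indices $i,j$, then by Fubini's theorem some section of $K$ parallel to $e_i$ and $e_j$ would contradict Lemma 3.2. So $S=\{i\}$. By (8), both $\nabla l_i$ and $\nabla r_i$ vanish almost everywhere. Hence $l_i$ and $r_i$ are constant, and $K$ is a prism. ∎

## 4. The conductance of the halving chain

**Theorem 4.1.** *For every convex body $K$ there are constants $c,C>0$ such that the following hold for all large $L$, with $\mu=C/L$.*

*(a) If $K$ is not a prism, then $\Phi_\mu\ge c$, both for the halving chain and for the trimmed chain.*

*(b) If $K$ is a prism, then $c/\log L\le\Phi_\mu\le C/\log L$ for the halving chain.*

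*(c) If every boundary point of $K$ lies on an axis-parallel line that meets the interior, then $\Phi_0\ge c$ for the halving chain.*

The condition in (c) holds for all smooth bodies and for the cross-polytope, and it excludes prisms. Some such condition is needed, since a lattice point near a sharp corner may be isolated.

**Proof of (a) and (c).** Suppose the assertion fails. Then along a sequence $L\to\infty$ there are sets $A\subseteq V$ with $0<|A|\le N/2$ and $F(A)=o(|A|)$. In case (a) we may also assume that $|A|L/N\to\infty$. We turn these sets into a counterexample to Theorem 1.1.

*Step 1: little of $A$ is near the boundary.* We claim that
$$\lim_{\delta\to0}\ \limsup_{L}\ \frac{|A\cap\{d\le\delta\}|}{|A|}=0.\tag{10}$$
Inequality (5) holds for the chain, with the same proof. Within a run, $k$ moves take $v$ to the points
$$\big\lfloor(v+j\ell)/2^k\big\rfloor,\qquad j=0,\dots,2^k-1.\tag{11}$$
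Suppose the chord has length at least $2^{k+2}/L$, and divide it into $2^k$ equal parts. Then the $j$th point of (11) lies in the $j$th part or an adjacent one. So if $g$ has variation at most $B$ on the chord, $P_i^kg(v)$ is within $3\cdot2^{-k}B$ of the mean of $g$ on the chord.

In case (a), consider the points that lie on shorter chords or were trimmed from a run. They are within $O(2^k/L)$ of $\partial K$. For fixed $k$, their number is $O(N/L)=o(|A|)$. Hence the average over $A$ of each function $\partial_i\psi$ and $g_i$ in the proof of Lemma 1.3 tends to 0. That proof shows that the uniform distribution on $A$ tends to $\pi$, which gives (10).

In case (c), let $D_i(x)$ be the maximum of $d$ on the line through $x$ parallel to $e_i$. These functions are continuous, so $\max_iD_i\ge c_0>0$ on $K$. Let $g$ be the indicator of $\{d\le\delta,\ D_i\ge c_0\}$. On each $i$-chord it has variation at most 2 and, by concavity of $d$, mean at most $\delta/c_0$. The chords on which it is nonzero have length bounded below. So the upper limit of its average over $A$ is at most $\delta/c_0$. Summing over $i$ gives (10).

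*Step 2: $A$ is almost invariant under short translations.* Fix $i$ and $k$, and let $A'=(h_i^-)^{-k}A$. The map $h_i^-$ is at most two-to-one, so (1) gives
$$|A\triangle A'|\le2^k\cdot8nF(A)=o(|A|).$$
Away from the ends of runs, $A'$ is a union of blocks of $2^k$ consecutive points. For $e=\pm e_i/L$, fixed $\delta>0$ and large $L$, it follows that
$$|\{v\in A:\ v+e\notin A\}|\le|A\cap\{d\le\delta\}|+2|A\triangle A'|+2^{-k}|A'| .$$
As $k$ and $\delta$ are arbitrary, the left side is $o(|A|)$. Consequently, for every fixed $z\in\mathbb Z^n$,
$$|\{v\in A:\ v+z/L\notin A\}|=o(|A|).\tag{12}$$

*Step 3: passing to the continuous walk.* Let $\widetilde A$ be the part of $K$ covered by the cubes of side $1/L$ centred at the points of $A$. By (10),
$$\operatorname{vol}(\widetilde A)=(1+o(1))|A|L^{-n}\le(\tfrac12+o(1))\operatorname{vol}(K).$$
The functions $l_i$ and $r_i$ are Lipschitz on $\{d\ge\delta/2\}$. So if $d(v)>\delta$, the image under $H_i^\pm$ of the cube at $v$ lies within $C_\delta/L$ of $h_i^\pm(v)$. By (12) and $F(A)=o(|A|)$, this image lies in $\widetilde A$ for all but $o(|A|)$ of these points $v\in A$. Together with (10), this gives $F(\widetilde A)=o(\operatorname{vol}(\widetilde A))$, contradicting $\Phi(K)>0$. ∎

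For (b) we use a bound that holds for all bodies.

**Theorem 4.2.** *Let $K$ contain a ball of radius $r$ and lie in a ball of radius $R$. If $\mu=16n^{3/2}/(\Gamma rL)<1/2$, then the halving chain satisfies*
$$\Phi_\mu\ge\frac{\Gamma}{8\lceil\log_2(2RL+1)\rceil}.$$

**Proof.** Rescale so that the lattice is $\mathbb Z^n$, and put $k=\lceil\log_2(2RL+1)\rceil$. Let $|A|\le N/2$.

By (11), in a run of length $\ell$, any point reaches any other in $\lceil\log_2\ell\rceil\le k$ random moves with probability at least $1/(2\ell)$. Suppose the run has $a$ points in $A$ and $b$ points outside. By stationarity, the flow in $t$ moves is at most $t$ times the flow in one. So at least $ab/(k(a+b))$ arcs of the run leave $A$. Let $G_i$ be the sum of $ab/(a+b)$ over the runs in direction $i$. Then
$$F(A)\ge\frac1{4kn}\sum_iG_i .$$

Let $W$ be the union of the unit cubes centred at points of $V$, and let $\Delta=\operatorname{vol}(K\triangle W)$. The set $W$ lies between the dilates of $K$ by the factors $1\pm\sqrt n/(2rL)$ about the centre of the inner ball. This gives $\Delta\le4n^{3/2}N/(rL)$.

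The function $ab/(a+b)$ is 1-Lipschitz in each variable. Take $\widetilde A$ as above. Comparing line by line, we see that $G_i$ is within $\Delta$ of
$$\operatorname{vol}(K)\ \mathbb E\operatorname{Var}(1_{\widetilde A}\mid x_j,\ j\neq i).$$
In the same way, $\operatorname{vol}(K)\operatorname{Var}(1_{\widetilde A})\ge|A|/2-\Delta$. Hence
$$F(A)\ge\frac1{4k}\Big(\frac{\Gamma|A|}2-2\Delta\Big)\ge\frac\Gamma{8k}\big(|A|-\mu N\big).\qquad∎$$

**Proof of Theorem 4.1(b).** The lower bound follows from Theorems 4.2 and 0.2.

For the upper bound, note that all runs along the axis of the prism have the same length $\ell=\Theta(L)$. Take the set in (3), with $s$ maximal subject to $2^{k+s}\le\sqrt\ell$. Then $k=\Theta(\log L)$. Let $A$ consist of the lattice points whose index $v$ is such that $u_i=v/\ell$ satisfies the digit condition. The condition describes a union of dyadic intervals of length at least $\ell^{-1/2}$, and rule (2) differs from exact halving by less than $1/\ell$. So discretization changes the measure and the flow by $O(\ell^{-1/2})$. Thus $N/5\le|A|\le N/3$ and $F(A)=O(N/\log L)$. ∎

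**Corollary 4.3.** *Fix $K$, and let $L$ be large. All constants below depend only on $K$.*

*(i) If $K$ is not a prism and the starting probabilities are at most $M/N$, then after $t$ steps the halving chain is within $CM/L+Me^{-ct}$ of uniform in total variation. For the lazy chain with the original rounding rule, the same bound holds with an extra term $CMt/L$.*

*(ii) If $K$ is a prism, there is a start with $M=5$ from which the halving chain needs $\Omega(\log L)$ steps to come within $1/4$ of uniform.*

*(iii) Under the condition of Theorem 4.1(c), the worst-case mixing time of the halving chain is $\Theta(\log L)$.*

**Proof.** Theorem 0.1 gives the bound in (i) for the halving and trimmed chains. The original chain can be coupled with the trimmed one until it reaches the end of a run. The probabilities of the trimmed chain never exceed $M/N$, so this happens within $t$ steps with probability $O(Mt/L)$.

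For (ii), start uniformly on the set $A$ of the last proof. The probability of leaving $A$ within $t$ steps is at most $tF(A)/|A|$.

For (iii), apply Theorem 0.1 with $\mu=0$ and $M=N$. The lower bound holds because at most $(2n+1)^t$ states can be reached in $t$ steps. ∎

The last argument applies to every chain with a bounded number of moves per state. So the order in (iii) is the best possible among all such chains.

## 5. Dependence on the dimension

A walk that preserves $\pi$ and changes one coordinate per step has conductance $O(1/n)$. To see this, cut $K$ at the median of the coordinate that changes least often. The continuous halving walk can attain this order.

**Theorem 5.1.** *(a) For the Euclidean ball and for the simplex $\{x\ge0,\ \sum x_i\le1\}$, we have $\Phi(K)\ge c/n$, where $c>0$ is absolute.*

*(b) Suppose that through each boundary point of $K$ there pass a sphere of radius $r$ inside $K$ and a sphere of radius $\kappa r$ enclosing $K$. Then*
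$$\Phi(K)\ge c_\kappa\Gamma(K)\ge c'_\kappa n^{-3},$$
*where the positive constants depend only on $\kappa$.*

**Proof.** Let $\phi$ be the infimum of the conductances of the two-dimensional coordinate sections that meet the interior of $K$. Define $\Gamma_2$ like $\Gamma$, but with a random pair of coordinates resampled. Clearly $\Gamma_2\ge\Gamma$.

The flow $F(A)$ is the average, over pairs of coordinates, of the integral of the flows in the corresponding sections. In each section, the flow is at least $\phi$ times the area times the variance of $1_A$. Therefore
$$\Phi(K)\ge\phi\,\Gamma_2/2 .\tag{13}$$

In (a), the sections are all homothetic to one disc or to one triangle. By Theorem 1.1, $\phi$ is a positive absolute constant.

To bound $\Gamma_2$ we use Kac's walk on the unit sphere of $\mathbb R^m$, which rotates a random pair of coordinates by a uniform angle. Its spectral gap is $(m+2)/(2m(m-1))\ge1/(2m)$ (Carlen, Carvalho and Loss 2003; Maslen 2003). A uniform point of the ball is given by the first $n$ coordinates of a uniform unit vector in $\mathbb R^{n+2}$. A uniform point of the simplex is given by $x_j=|z_j|^2$, where $z$ is a uniform unit vector in $\mathbb C^{n+1}$.

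In both cases a step of Kac's walk changes at most two of the $x_j$. Complete these at random to a pair, which is then uniform by symmetry. Resampling this pair gives at least as large an expected conditional variance as the Kac step. Hence $\Gamma_2\ge1/(4n+4)$, and (13) proves (a).

In (b), scale a section to have diameter 1, and take a point of its boundary. The two spheres through this point are homothetic about it. So they cut the plane in circles whose radii have ratio $\kappa$. The outer radius is at least $1/2$. Hence every boundary point lies in a disc of radius $1/(2\kappa)$ contained in the section.

Up to translation, the planar bodies of diameter 1 with this property form a compact family. It contains no rectangle. The second statement of Theorem 1.1 now bounds $\phi$ below in terms of $\kappa$. We finish by (13) and Theorem 0.2. ∎

## 6. Concluding remarks

1. The constant in Theorem 1.1 must tend to 0 as the body approaches a prism, and our proof gives no explicit value for it. Is there a lower bound that is polynomial in $1/n$, in $r/R$, and in a suitable distance from the prisms?

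2. Without the condition of Theorem 4.1(c), our mixing bounds need a warm start. We do not know whether $O(\log L)$ steps suffice from a fixed interior point of every convex body.

3. The gain established here is in the dependence on the mesh. It does not lower the exponent of $n$ in the best volume algorithms.
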